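\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Eigenvector overlaps under Gaussian addition\\
from one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Allez and Bouchaud on the limiting
cumulative distribution of the squared overlaps between the eigenvectors of a
deterministic symmetric matrix $A$ and those of $A+H$. Here $H$ belongs to the
Gaussian orthogonal ensemble with a fixed variance parameter, and the only
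assumption on $A$ is that its spectral measure converges weakly. The proof rests
on a dimension-free inequality between two resolvents, obtained by one
integration by parts. It needs no separate concentration estimate, no existence,
uniqueness or stability argument for a fixed point equation, and no regularity
theorem for the free convolution. The convergence holds almost surely and in
mean.
\end{abstract}

\section{Introduction}

The limiting spectrum of a deterministic matrix $A$ perturbed by a large
Gaussian symmetric matrix $H$ was found by Pastur \cite{pastur72} in 1972. Its
Stieltjes transform solves a nonlinear fixed point equation. Biane
\cite{biane97} later described the solution up to the real axis.

The corresponding question for eigenvectors was answered by Allez and Bouchaud
\cite[Theorem 4.3]{AB}, who adapted an idea of Ledoit and P\'ech\'e \cite{LP}.
Summed over macroscopic spectral windows, the squared overlaps between the
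eigenvectors of $A$ and of $A+H$ are governed by an explicit Lorentzian kernel.
Their argument quotes two substantial results: a theorem of Shlyakhtenko
\cite{shl} on the diagonal of the resolvent, and the analysis of Biane.

We prove their theorem from scratch. The usual approach fixes the point $z$ at
which the resolvent of $A+H$ is taken, and looks for the matching point $w$ for
the resolvent of $A$. This is an implicit problem. We fix $w$ instead, so that
$z$ is explicit and deterministic in every dimension. Far enough from the real
axis, one integration by parts then bounds the mean square difference between
weighted traces of the two resolvents in terms of itself. This controls the mean
and the fluctuations together. The rest uses only textbook properties of
Stieltjes transforms.

Section \ref{model} sets up the model, and section \ref{finite} proves the
resolvent inequality. In section \ref{large} we state Theorem \ref{main} and
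compare our argument with earlier ones. Section \ref{proof} contains its proof,
and section \ref{example} checks the formula on an example.

\section{Model and notations}\label{model}

We fix $t>0$. The matrix $A=A_N$ is real, symmetric and deterministic, of size
$N$, with eigenvalues $a_1,\dots,a_N$ and orthonormal eigenvectors
$\phi_1,\dots,\phi_N$. The noise $H$ is a real symmetric centered Gaussian matrix
with
\begin{equation}\label{cov}
\E[H_{ij}H_{kl}]=\frac tN\,(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\,.
\end{equation}
This is the law at time $t$ of the symmetric Brownian motion of \cite{AB}. We set
\[
M=A+H\,,
\]
and write $\lambda_1<\dots<\lambda_N$ for its almost surely distinct eigenvalues
and $\psi_1,\dots,\psi_N$ for its orthonormal eigenvectors. The matrices of
different sizes live on one probability space, with any joint law. The operator
norm is $\|\cdot\|$, and $\C_+$ is the open upper half plane.

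\begin{hypothesis}\label{hyp}
The measures $\mu_0^N=\frac1N\sum_j\delta_{a_j}$ converge weakly to a probability
measure $\mu_0$ on $\R$.
\end{hypothesis}

We call $\alpha\in\R\cup\{+\infty\}$ \emph{admissible} if it is not an atom of
$\mu_0$. In \cite{AB} it is also assumed that $\mu_0$ has a continuous density
$\rho_0$ and that the $a_j$ are its quantiles. In that case every $\alpha$ is
admissible.

\section{Comparison of resolvents in finite dimension $N$}\label{finite}

Let $K$ be an independent copy of $H$. For a deterministic complex matrix $Y$,
formula \eqref{cov} gives
\begin{equation}\label{wick}
\begin{aligned}
\E[KYK]&=\frac tN\big(\Tr(Y)\,I+Y^{T}\big)\,,\\
\E|\Tr(YK)|^2&=\frac tN\Tr\big(YY^*+Y\overline Y\big)\le 2t\,\|Y\|^2\,.
\end{aligned}
\end{equation}
Write $\partial_K$ for the derivative with respect to $H$ in the direction $K$.
Let $F$ be a matrix-valued $C^1$ function which is bounded and has bounded
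derivatives. The Gaussian rule $\E[hf(h)]=\E[h^2]\,\E[f'(h)]$, applied to each
entry of $H$, reads
\begin{equation}\label{ibp}
\E\Tr\big(HF(H)\big)=\E\Tr\big(K\,\partial_KF(H)\big)\,.
\end{equation}

\begin{proposition}\label{key}
Let $A$ be any real symmetric $N\times N$ matrix and let $\Im w\ge3\sqrt t$. Put
\[
Q=(A-w)^{-1},\qquad z=w-\frac tN\Tr Q\,,\qquad R=(M-z)^{-1}.
\]
Then $\Im z\ge2\sqrt t$, and for every deterministic matrix $B$ with $\|B\|\le1$,
\begin{equation}\label{ineq}
\E\,\big|\Tr(BR)-\Tr(BQ)\big|^2\le\frac1{4t}\,.
\end{equation}
\end{proposition}

\begin{proof}
Set $r=1/(2\sqrt t)$. We have $\|Q\|\le r$, so $|z-w|\le tr<\sqrt t$. Hence
$\Im z\ge2\sqrt t$ and $\|R\|\le r$. Define
\[
X_B=\Tr\big(B(R-Q)\big)\,,\qquad
\delta=\sup_{\|B\|\le1}\big(\E|X_B|^2\big)^{1/2}<\infty\,.
\]
We must show that $\delta\le r$. Fix $B$ and let $S=RBQ$, so that
$\|S\|\le r^2$. The resolvent identity $R-Q=-Q(H+w-z)R$ gives
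\[
X_B=-\Tr(HS)-\frac tN\Tr Q\,\Tr S\,.
\]
Multiply by $\overline{X_B}$, take expectations, and apply \eqref{ibp} to
$F=\overline{X_B}\,S$. Since $\partial_KS=-RKS$ and
$\partial_KX_B=-\Tr(RBRK)$, we obtain
\[
\E|X_B|^2=\E\Big[\overline{X_B}\Big(\Tr(KRKS)-\frac tN\Tr Q\,\Tr S\Big)\Big]
+\E\big[\overline{\Tr(RBRK)}\,\Tr(SK)\big]\,.
\]
By \eqref{wick} and $R^T=R$, averaging over $K$ turns $\Tr(KRKS)$ into
$\frac tN\big(\Tr R\,\Tr S+\Tr(RS)\big)$. Now $\Tr R-\Tr Q=X_I$, and this is the
reason for our choice of $z$. Therefore
\begin{equation}\label{identity}
\begin{aligned}
\E|X_B|^2={}&\frac tN\,\E\big[\overline{X_B}\,X_I\Tr S\big]
+\frac tN\,\E\big[\overline{X_B}\,\Tr(RS)\big]\\
&+\E\big[\overline{\Tr(RBRK)}\,\Tr(SK)\big]\,.
\end{aligned}
\end{equation}
Apply the Cauchy--Schwarz inequality to each term. Use $|\Tr Y|\le N\|Y\|$ in the
first two, and \eqref{wick} conditionally on $H$ in the third. Taking the supremum
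over $B$ yields
\[
\delta^2\le tr^2\delta^2+tr^3\delta+2tr^4=\tfrac14\,(\delta^2+r\delta+2r^2)\,.
\]
If $\delta>r$, the right-hand side is smaller than $\delta^2$. Hence
$\delta\le r$.
\end{proof}

\section{Overlaps in the large $N$ limit}\label{large}

The total weight of the overlaps below the levels $\lambda$ and $\alpha$ is
\begin{equation}\label{Psi}
\Psi_N(\lambda,\alpha)=\frac1N\sum_{i,j=1}^N\langle\psi_i|\phi_j\rangle^2\,
\ind_{\{\lambda_i\le\lambda\}}\ind_{\{a_j\le\alpha\}}\,.
\end{equation}
The function considered in \cite{AB} is
\begin{equation}\label{Phi}
\Phi_N(\lambda,\alpha)=\frac1N\sum_{i,j=1}^N
\E\big[\langle\psi_i|\phi_j\rangle^2\big]\,
\ind_{\{\lambda_i\le\lambda\}}\ind_{\{a_j\le\alpha\}}\,.
\end{equation}
As written it is random, through the $\lambda_i$. If the expectation is meant to
cover the indicator as well, it becomes $\E\Psi_N$. We treat both readings.

For a finite positive measure $\nu$ on $\R$ and $z\in\C_+$, let
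$G_\nu(z)=\int\nu(dx)/(x-z)$. This Stieltjes transform determines $\nu$, and
$-iy\,G_\nu(iy)\to\nu(\R)$ as $y\to+\infty$. We use two other classical facts,
neither of which concerns random matrices.

\begin{itemize}
\item[(S1)] Let $\nu_N$ have mass at most $1$. Suppose that $G_{\nu_N}$ converges
pointwise on a set $Z\subset\C_+$ with an accumulation point in $\C_+$. Then
$\nu_N$ converges vaguely to the only measure $\nu$ whose transform takes the
limiting values on $Z$. The convergence is weak if $\nu_N(\R)\to\nu(\R)$.
\item[(S2)] If $\Im G_\nu$ is bounded on $\C_+$, then $\nu$ has a bounded density
$f$, and for almost every $\xi\in\R$,
\[
\lim_{\eta\downarrow0}G_\nu(\xi+i\eta)=H_f(\xi)+i\pi f(\xi)\,,\qquad
H_f(\xi):=\mathrm{p.v.}\!\int\frac{f(x)}{x-\xi}\,dx\in\R\,.
\]
\end{itemize}
Fact (S1) is Helly's selection theorem combined with the identity theorem. Fact
(S2) is Stieltjes inversion together with the almost everywhere convergence of
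Poisson and conjugate Poisson integrals \cite[Chapters I and III]{garnett}.

\begin{theorem}\label{main}
Fix $t>0$ and assume Hypothesis \ref{hyp}. Almost surely,
$\frac1N\sum_i\delta_{\lambda_i}$ converges weakly to a deterministic probability
measure $\mu_t$, which has a bounded density $\rho_t$. For $\lambda\in\R$ and
admissible $\alpha$, set
\[
\Phi(\lambda,\alpha)=\int_{-\infty}^\lambda d\xi\,\rho_t(\xi)
\int_{-\infty}^\alpha
\frac{t\,\mu_0(dx)}{(x-\xi-tH_{\rho_t}(\xi))^2+t^2\pi^2\rho_t(\xi)^2}\,,
\]
where the points with $\rho_t(\xi)=0$ contribute zero. Then, as $N\to\infty$, both
$\Psi_N(\lambda,\alpha)$ and $\Phi_N(\lambda,\alpha)$ converge almost surely to
$\Phi(\lambda,\alpha)$, and $\E\Psi_N(\lambda,\alpha)\to\Phi(\lambda,\alpha)$.
\end{theorem}

Taking $\mu_0(dx)=\rho_0(x)\,dx$ gives \cite[Theorem 4.3]{AB} in full, including
the case of unbounded support. The existence of $\mu_t$ and of its density, which
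is quoted in \cite{AB}, is proved here along the way.

The formula has been derived in other ways since \cite{AB}. The papers
\cite{ABB,BP} use It\^o calculus and pass to a limiting Burgers-type equation for
the resolvent. Noiry \cite{noiry} obtains a version in shrinking windows from a
local law. For free operators, the underlying subordination of resolvents is due
to Biane \cite{biane98}.

The shortest earlier route to a complete proof that we know of uses the Gaussian
method of Pastur \cite{pastur99,pastur05} in place of \cite{shl}. Besides the
general properties of Stieltjes transforms, it has four steps:
\begin{itemize}
\item[(a)] an integration by parts for the mean of the resolvent;
\item[(b)] a variance bound, from the Poincar\'e inequality \cite{pastur05} or
from a second integration by parts \cite{pastur99};
\item[(c)] a proof that the limiting fixed point equation has only one solution;
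\item[(d)] the extension of this solution to the real axis \cite{biane97}.
\end{itemize}
Here the single identity \eqref{identity} replaces (a), (b) and (c). It can do so
because $R$ is centered at the explicit matrix $Q$, and not at its unknown mean.
The fixed point equation appears only as a property of a limit that is already
known to exist. Step (d) shrinks to one use of the Cauchy--Schwarz inequality,
since the integral $\Phi$ needs boundary values only almost everywhere.

The ingredients have precedents. Absorbing a second moment into itself far from
the real axis is Khorunzhy's way of doing step (b), presented in
\cite[Section 2.1]{pastur99}. This is the closest earlier argument. Self-bounding
moment estimates with an arbitrary test matrix $B$ are used in \cite{HKR}, where
they are followed by a stability step. The map $w\mapsto w-tG_{\mu_0}(w)$ is the
inverse subordination function of \cite{biane97}, and the bound
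$|G_{\mu_t}|\le t^{-1/2}$ proved below is also known from that paper. The same map
gives the characteristics of the Burgers equation, which are used in dynamical
proofs to bypass stability arguments; see \cite{vSW} and its references. Our
contribution is to combine this change of variable with the second moment
argument, which gives \eqref{ineq} with no dynamics, and to deduce the whole
theorem from that inequality.

\section{Proof of Theorem \ref{main}}\label{proof}

As in \cite{LP,AB}, we encode the overlaps in a weighted trace of the resolvent.
Let $P_\alpha$ be the orthogonal projection onto the span of the $\phi_j$ with
$a_j\le\alpha$, and let
\[
\nu_N^\alpha=\frac1N\sum_{i=1}^N\|P_\alpha\psi_i\|^2\,\delta_{\lambda_i}\,,
\qquad\text{so that}\qquad
G_{\nu_N^\alpha}(z)=\frac1N\Tr\big(P_\alpha(M-z)^{-1}\big)\,.
\]
This measure has distribution function $\Psi_N(\cdot,\alpha)$ and mass
$\mu_0^N((-\infty,\alpha])$. For $\alpha=+\infty$ it is the spectral measure
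$\frac1N\sum_i\delta_{\lambda_i}$.

\begin{lemma}\label{limit}
Assume Hypothesis \ref{hyp} and let $\alpha$ be admissible. Almost surely,
$\nu_N^\alpha$ converges weakly to a deterministic measure $\nu^\alpha$. With
$\mu_t:=\nu^{\infty}$ and $\omega(z):=z+tG_{\mu_t}(z)$, we have
\begin{equation}\label{sub}
G_{\nu^\alpha}(z)=\int_{-\infty}^\alpha\frac{\mu_0(dx)}{x-\omega(z)}\,,
\qquad z\in\C_+\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix $w$ with $\Im w\ge3\sqrt t$ and let $z_N=w-tG_{\mu_0^N}(w)$. Proposition
\ref{key} with $B=P_\alpha$ gives
\[
\E\sum_{N\ge1}\Big|G_{\nu_N^\alpha}(z_N)
-\int_{(-\infty,\alpha]}\frac{\mu_0^N(dx)}{x-w}\Big|^2
\le\sum_{N\ge1}\frac1{4tN^2}<\infty\,,
\]
so the terms of the series tend to $0$ almost surely. Moreover
$z_N\to z_w:=w-tG_{\mu_0}(w)$, and the $G_{\nu_N^\alpha}$ are
$\frac1{4t}$-Lipschitz on $\{\Im z\ge2\sqrt t\}$. As $\alpha$ is admissible, it
follows that almost surely
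\begin{equation}\label{conv}
G_{\nu_N^\alpha}(z_w)\longrightarrow
\int_{-\infty}^\alpha\frac{\mu_0(dx)}{x-w}\,.
\end{equation}
With probability one this holds simultaneously for all $w=iy$ with $y$ rational
and $y\ge3\sqrt t$. The corresponding points $z_w$ form a dense subset $Z$ of an
unbounded continuous curve in $\C_+$, so $Z$ has an accumulation point in $\C_+$.
By (S1), $\nu_N^\alpha$ converges vaguely to a measure $\nu^\alpha$, which is
deterministic because the limits in \eqref{conv} are.

For $\alpha=+\infty$, \eqref{conv} says that $G_{\mu_t}(z_w)=G_{\mu_0}(w)$, that
is, $\omega(z_w)=w$. Thus \eqref{conv} gives \eqref{sub} on $Z$. Both sides of
\eqref{sub} are analytic on $\C_+$, since $\Im\omega(z)\ge\Im z$, so they agree
everywhere.

Finally, multiply \eqref{sub} at $z=iy$ by $-iy$ and let $y\to+\infty$. Since
$|\omega(iy)-iy|\le t/y$, bounded convergence gives
$\nu^\alpha(\R)=\mu_0((-\infty,\alpha])=\lim_N\nu_N^\alpha(\R)$. The convergence
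is therefore weak.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The imaginary part of \eqref{sub} is
\begin{equation}\label{im}
\Im G_{\nu^\alpha}(z)=\big(\Im z+t\,\Im G_{\mu_t}(z)\big)
\int_{-\infty}^\alpha\frac{\mu_0(dx)}{|x-\omega(z)|^2}\,.
\end{equation}
For $\alpha=+\infty$ this shows that $\int|x-\omega(z)|^{-2}\mu_0(dx)\le1/t$. By
\eqref{sub} and the Cauchy--Schwarz inequality, $|G_{\mu_t}|\le t^{-1/2}$. As
\eqref{im} is nondecreasing in $\alpha$,
\begin{equation}\label{dom}
0\le\Im G_{\nu^\alpha}\le\Im G_{\mu_t}\le t^{-1/2}\qquad\text{on }\C_+\,.
\end{equation}
By (S2), the measures $\mu_t$ and $\nu^\alpha$ have bounded densities $\rho_t$ and
$f_\alpha$.

Take a point $\xi$ at which the limit in (S2) holds for both measures, and let
$z=\xi+i\eta$ with $\eta\downarrow0$. If $\rho_t(\xi)=0$, then $f_\alpha(\xi)=0$
by \eqref{dom}. If $\rho_t(\xi)>0$, then $\omega(z)$ tends to the point
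$\xi+tH_{\rho_t}(\xi)+i\pi t\rho_t(\xi)$ of $\C_+$, and bounded convergence in
\eqref{im} gives
\[
f_\alpha(\xi)=\rho_t(\xi)\int_{-\infty}^\alpha
\frac{t\,\mu_0(dx)}{(x-\xi-tH_{\rho_t}(\xi))^2+t^2\pi^2\rho_t(\xi)^2}\,.
\]
So $\nu^\alpha$ has the continuous distribution function $\Phi(\cdot,\alpha)$. By
Lemma \ref{limit}, $\Psi_N(\lambda,\alpha)\to\Phi(\lambda,\alpha)$ almost surely.
The means converge too, since $0\le\Psi_N\le1$.

It remains to treat \eqref{Phi} as literally written. Let
$u_i=\|P_\alpha\psi_i\|^2\in[0,1]$ and $k=\#\{i:\lambda_i\le\lambda\}$, so that
$\Psi_N=\frac1N\sum_{i\le k}u_i$ and $\Phi_N=\frac1N\sum_{i\le k}\E u_i$. We have
shown that $k/N\to p:=\mu_t((-\infty,\lambda])$ almost surely. Replacing $k$ by
the deterministic integer $\lfloor Np\rfloor$ changes each of the two expressions
by at most $e_N=|k-\lfloor Np\rfloor|/N\le1$. After this replacement, the second
is the mean of the first. Hence $|\Phi_N-\E\Psi_N|\le e_N+\E e_N$, which tends to
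$0$ almost surely.
\end{proof}

\section{The semi-circular case}\label{example}

As a check, let $\mu_0$ be the semi-circular law on $[-2,2]$. Its transform
satisfies $w=-G_{\mu_0}(w)-1/G_{\mu_0}(w)$. Taking $w=\omega(z)$ and using
\eqref{sub} with $\alpha=+\infty$, we find that $G=G_{\mu_t}(z)$ solves
\[
(1+t)\,G^2+zG+1=0\,.
\]
Where $\rho_t(\xi)>0$, the two roots at $z=\xi$ are
$H_{\rho_t}(\xi)\pm i\pi\rho_t(\xi)$. Their sum is $-\xi/(1+t)$ and their product
is $1/(1+t)$. The kernel of Theorem \ref{main} thus becomes
\[
\frac{t}{(x-\xi)^2+\frac t{1+t}\,\xi\,(x-\xi)+\frac{t^2}{1+t}}\,,
\]
which is the expression tested numerically in \cite[Section 6]{AB}.

\end{document}
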